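# An Elementary Proof of the Queueing-Stability Criterion for Causal IPD-QIM Flow Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow watermark carried by inter-packet delays (IPDs) is embedded by holding packets back, so its embedder is a queue. Consider quantization index modulation (QIM) with step $\Delta$, two fixed lattices and independent fair bits. Cao, Cheng and Liu showed that the queue is stable when the mean IPD $\mu_d$ exceeds $\Delta/4$ and unstable when it is smaller. They treat i.i.d. and finite-state Markov-modulated traffic under a small-set condition, using the Foster–Lyapunov theorem, a reverse-drift criterion and a Poisson equation. We give a short proof that needs none of these tools. It rests on one observation: the embedder maps an interval of width $\Delta$ onto another such interval, preserves the uniform law on it, and moves its left end by the ordinary Lindley recursion. For every stationary-ergodic background with $\Delta/4<\mu_d<\infty$, this gives an explicit steady state, namely a classical waiting time plus an independent uniform variable. For i.i.d. and Markov-modulated backgrounds satisfying the small-set condition, uniqueness, convergence and positive recurrence follow because dwells that agree modulo $\Delta$ eventually merge. No steady state exists when $\mu_d\le\Delta/4$.

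**Index Terms.** Flow watermarking, quantization index modulation, queueing stability, Lindley recursion, server vacations.

## I. Introduction

Timing watermarks let an operator recognize an encrypted flow at a second point in the network. In IPD-QIM, each outgoing gap between packets is placed on one of two interleaved lattices, selected by the bit to be sent. A packet cannot leave before it arrives, so gaps are rounded upward and packets dwell in a buffer. The step $\Delta$ is usable only if this dwell has a steady state.

Cao, Cheng and Liu [1] located the threshold at $\rho=1$, where $\rho=\Delta/(4\mu_d)$. Their result has two parts, both stated under a small-set condition.

- For i.i.d. IPDs and $\rho<1$, the dwell chain is positive recurrent and converges from every initial value to a unique stationary law. For $\rho>1$ it has no stationary law and keeps exceeding every finite budget [1, Thm. 2].
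- For finite-state Markov-modulated IPDs, with $\mu_d$ the time-average mean, a stationary law exists if $\rho<1$, even when some states are overloaded. None exists if $\rho>1$ [1, Thm. 3].

The apparent obstacle is that the rounding cost depends on the state of the queue, so classical queueing results do not seem to apply. The obstacle disappears when one follows a whole interval of dwell values at once. The state dependence then only rearranges points inside the interval.

This paper contributes the following, always for two fixed lattices and independent fair bits.

1. **One argument for the threshold** (Lemma 1, Theorem 2). We write the steady state down directly. The argument needs no small set and covers every stationary-ergodic background of finite mean. That generality is announced in [1], but the proofs there cover the i.i.d. and finite-state cases.
2. **A direct proof of convergence** (Theorem 3). For i.i.d. and Markov-modulated backgrounds with $\rho<1$, we derive uniqueness, total-variation convergence and positive Harris recurrence from the small-set condition, without any stability theorem for Markov chains.
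3. **Complements** (Propositions 4–6). We show that our hypothesis loses nothing for i.i.d. traffic, prove an exponential tail in the stable Markov case, and rule out a steady state at $\rho=1$. The main proof does not use these.

Section II reviews earlier work and Section III fixes the model. Sections IV-A to IV-C contain the whole proof, and Section IV-D the complements. Section V compares the steady state with published measurements, and Section VI concludes.

## II. Related Work

### A. Causal QIM and the drift proof

QIM is due to Chen and Wornell [2]. The delay-only model studied here and its threshold are from [1], which has the only earlier proof of the criterion that we know. That proof computes the limiting drift at large dwell and then appeals to the general theory of Markov chains [3]. Table I shows what replaces each appeal.

**Table I. Ingredients of the two proofs.**

| Claim | In [1] | Here |
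|---|---|---|
| Existence, i.i.d. traffic | Drift limit and Foster–Lyapunov theorem | An explicit formula |
| Existence, modulated traffic | Poisson equation and a corrected Lyapunov function | The same formula |
| Uniqueness and convergence | Ergodic theory of general-state chains | Merging of paths and one inequality |
| Instability | Reverse-drift criterion | The bound $\delta_n\ge S_n$ |

### B. Queues with vacations and batch ordering

We use Lindley's recursion [4] and Loynes' backward supremum [5], and verify the facts we need about them. The contraction step in Theorem 3 is Doeblin's classical idea (see [3, Ch. 16]).

Lemma 1 shows that the embedder is a single-server queue whose idle server takes repeated vacations of length $\Delta$. For GI/G/1 queues with vacations, the stationary wait is known to be the ordinary wait plus an independent residual vacation. See Gelenbe and Iasnogorodski [6] and Doshi [7], and for extensions Fricker [8] and Doshi [9]. The form of our steady state is the constant-vacation case of that decomposition, and we do not claim it as new.

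Inventory theory has close relatives. The inventory position is uniform under batch ordering [10], and it decomposes when items can be returned [11].

Our contribution is to recognize this structure in the embedder and turn it into a short, complete proof. No result of [1] or [6]–[11] is used.

## III. The Queueing Model

### A. Embedding rule

Write $y^+=\max(y,0)$, and take $y\bmod\Delta$ in $[0,\Delta)$. The lattices are
$$Q_w=w\Delta/2+\Delta\mathbb N_0,\qquad w\in\{0,1\},$$
and $q_w(x)$ is the least point of $Q_w$ that is at least $x$. Packet $i$ arrives at time $t_i$, carries the bit $w_i$, and leaves at
$$t'_i=t'_{i-1}+q_{w_i}\big((t_i-t'_{i-1})^+\big).\tag{1}$$
Its IPD is $d_i=t_i-t_{i-1}\ge0$ and its dwell is $\delta_i=t'_i-t_i\ge0$.

A *steady state* is a finite solution $\{\delta_i\}$ that is jointly stationary with its input. As in [1], stability concerns the uncapped rule (1), and a budget $B$ only defines the overflow event $\{\delta_i>B\}$.

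### B. Basic assumptions

**Assumption 1 (Background).** The IPDs have finite means and are of one of two types.

- *Ergodic:* $\{d_i\}$ is stationary and ergodic.
- *Markov:* there is an irreducible finite-state chain $\{J_i\}$ such that, given the past, $(J_i,d_i)$ is drawn from a law determined by $J_{i-1}$. The i.i.d. background is the case of one state.

In both cases $\mu_d>0$ is the stationary mean IPD, and $\rho=\Delta/(4\mu_d)$.

**Assumption 2 (Bits).** The $w_i$ are independent fair bits, independent of the background.

Put
$$X_i=w_i\Delta/2-d_i,\qquad S_n=X_1+\dots+X_n.$$
These variables depend on the input alone, and not on the queue.

The one substantial result we quote is Birkhoff's theorem [12]: the averages of an integrable stationary ergodic sequence converge to its mean, almost surely and in $L^1$. For a two-sided sequence this holds in both time directions. Applied separately to the IPDs and the bits, it gives
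$$S_n/n\to\Delta/4-\mu_d\quad\text{a.s.}\tag{2}$$
A Markov background is stationary and ergodic when $J_0$ has its stationary law. That law charges every state, so (2) holds from every $J_0$.

In the Markov case $(\delta_i,J_i)$ is a Markov chain, whose kernel we call $P$. The last assumption is used only in Theorem 3.

**Assumption 3 (Small set, modulo $\Delta$).** There are $m\ge1$, $\eta\in(0,1)$ and a probability law $\nu$ such that, from every initial state, the law of $(\delta_m\bmod\Delta,\,J_m)$ is at least $\eta\nu$.

The small-set condition of [1] asks for such a bound on the law of $(\delta_m,J_m)$ itself, uniformly over a bounded range of initial dwells. We check after Lemma 1 that it implies Assumption 3.

## IV. Stable Embeddability

### A. Recursion identity and the motion of an interval

Let $L(y)$ be the least nonnegative element of $y+\Delta\mathbb N_0$. Explicitly,
$$L(y)=\max(y,\ y\bmod\Delta).\tag{3}$$
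Thus $L(y)=y$ for $y\ge0$, and $L(y)=y\bmod\Delta$ for $y<\Delta$.

**Lemma 1 (Interval identity).** *The dwell satisfies*
$$\delta_i=L(\delta_{i-1}+X_i).\tag{4}$$
*For every real $a$, the map $L$ carries the uniform law on $[a,a+\Delta)$ to the uniform law on $[a^+,a^++\Delta)$.*

*Proof.* By (1), $t'_i$ is the first point of $t'_{i-1}+w_i\Delta/2+\Delta\mathbb N_0$ that is not before $t_i$. Subtracting $t_i$ gives (4).

If $a\ge0$, then $L$ is the identity on the interval. If $a<0$, the interval is one full period lying below $\Delta$, and $L$ reduces it modulo $\Delta$. ∎

By (3) and (4),
$$\delta_n\ge\delta_0+S_n,\qquad \delta_n\equiv\delta_0+S_n\pmod\Delta.\tag{5}$$
In particular, $\delta_m\bmod\Delta$ depends on $\delta_0$ only through $\delta_0\bmod\Delta$. Assumption 3 therefore holds as soon as the single set $\{(x,j):0\le x<\Delta\}$ is small.

### B. Stability: the criterion and burst robustness

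**Theorem 2 (Stability criterion).** *Let Assumptions 1 and 2 hold.*

*(a) If $\rho>1$, then $\delta_n\to\infty$ a.s. from every initial state. Hence there is no steady state, and every finite budget is exceeded by all sufficiently late packets.*

*(b) If $\rho<1$, take the stationary version of the input, extended to all $i\in\mathbb Z$, and set*
$$W_i=\sup_{k\le i}\,(X_{k+1}+\dots+X_i),$$
*where the empty sum is $0$. Then $W_0<\infty$ a.s., and there is a steady state whose dwell has the law of*
$$\delta_\infty=W_0+U,\tag{6}$$
*with $U$ uniform on $[0,\Delta)$ and independent of the input. In the Markov case, the law $\pi$ of $(W_0+U,J_0)$ is invariant for $P$.*

*Proof.* (a) By (5) and (2), $\delta_n\ge S_n\to\infty$.

(b) By Birkhoff's theorem, the sums defining $W_i$ tend to $-\infty$ as $k\to-\infty$. So $W_i$ is finite. Separating the term $k=i$ gives
$$W_i=(W_{i-1}+X_i)^+.$$

Start from $\delta_0=W_0+U$ and condition on the entire input. If $\delta_{i-1}$ is uniform on $[W_{i-1},W_{i-1}+\Delta)$, then Lemma 1 with $a=W_{i-1}+X_i$ shows that $\delta_i$ is uniform on $[W_i,W_i+\Delta)$. By induction this holds for all $i\ge0$.

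Now $W_i$ is a fixed function of the input as seen from time $i$. So the joint law of $\delta_i$ and that shifted input does not depend on $i$. This pair determines all later dwells, and the solution is therefore a steady state.

In the Markov case, $\delta_0$ involves only $U$ and the input up to time $0$. Hence $(\delta_i,J_i)$ is the chain with kernel $P$, and its constant law $\pi$ is invariant. ∎

Overloaded traffic states need no separate treatment, because the proof sees the background only through its long-run average.

Part (a) also applies to an embedder that truncates the dwell at $B$. It must truncate infinitely often, since after a last truncation the dwell would obey (4) and diverge.

### C. Uniqueness, convergence and recurrence

Write $\|\lambda-\lambda'\|=\sup_A|\lambda(A)-\lambda'(A)|$. A chain with an invariant probability $\pi$ is *positive Harris recurrent* if, from every state, it a.s. visits each set of positive $\pi$-measure infinitely often.

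**Theorem 3 (Convergence).** *Let Assumptions 1–3 hold with a Markov background, for example an i.i.d. one, and let $\rho<1$. Then $\|\lambda P^n-\pi\|\to0$ for every initial law $\lambda$. The invariant law $\pi$ is unique, the chain is positive Harris recurrent, and $\mathbb P(\delta_n>B)\to\mathbb P(\delta_\infty>B)$ for every $B$.*

*Proof.* Define
$$D(\lambda,\lambda')=\limsup_{n\to\infty}\|\lambda P^n-\lambda'P^n\|,$$
and let $D^*\le1$ be its supremum over all pairs of initial laws. Let $\lambda^\circ$ be the image of $\lambda$ under $(x,j)\mapsto(x\bmod\Delta,\,j)$.

*Merging.* Draw $(\delta_0,J_0)$ from $\lambda$, and run a second path from $\tilde\delta_0=\delta_0\bmod\Delta$ on the same input. By (3), the paths stay congruent modulo $\Delta$, with $\delta_i\ge\tilde\delta_i\ge0$.

Whenever $\delta_i\ge\Delta$, (3) gives $\delta_i=\delta_{i-1}+X_i$. This cannot hold forever, because $S_n\to-\infty$. Once $\delta_i<\Delta$, the two paths are congruent points of $[0,\Delta)$, so they coincide from then on. Hence
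$$D(\lambda,\lambda^\circ)\le\lim_n\mathbb P(\delta_n\ne\tilde\delta_n)=0.$$

*Contraction.* By Assumption 3, there are probability laws $\lambda_1,\lambda_1'$ with
$$(\lambda P^m)^\circ=\eta\nu+(1-\eta)\lambda_1,\qquad(\lambda'P^m)^\circ=\eta\nu+(1-\eta)\lambda'_1.$$
Advancing both arguments of $D$ by $m$ steps does not change its value. By merging and the triangle inequality, neither does applying $\circ$. The common part $\eta\nu$ then cancels, so
$$D(\lambda,\lambda')=(1-\eta)\,D(\lambda_1,\lambda'_1)\le(1-\eta)D^*.$$
Thus $D^*=0$. Taking $\lambda'=\pi$ gives convergence, and with it uniqueness and the limit of the overflow probability.

*Recurrence.* Let $\pi(A)>0$. By convergence, each state $z$ has a least $n(z)\ge1$ with $P^{n(z)}(z,A)>\pi(A)/2$. Inspect the chain repeatedly, waiting $n(z)$ steps after finding it at $z$. Given the past, each inspection finds the chain in $A$ with probability above $\pi(A)/2$. So a.s. infinitely many do. ∎

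This completes the proof of the criterion. Theorems 2 and 3 with one modulation state give [1, Thm. 2]. Theorem 2 alone gives [1, Thm. 3], without its small-set and aperiodicity hypotheses.

### D. The hypothesis, the tail and the critical boundary

Uniqueness does require some hypothesis. If every IPD is a multiple of $\Delta/2$, then $\delta_i\bmod(\Delta/2)$ never changes.

The next result shows that Assumption 3 costs nothing for i.i.d. traffic. Call the chain *irreducible* if there is a probability law $\varphi$ such that every set of positive $\varphi$-measure can be reached from every state. Positive recurrence includes irreducibility by definition. So any version of the small-set condition that yields the conclusion of [1, Thm. 2] on $[0,\infty)$ implies ours.

**Proposition 4 (Scope of Assumption 3).** *Let Assumptions 1 and 2 hold with i.i.d. IPDs. Assumption 3 holds if the law of some sum $d_1+\dots+d_n$ has a nonzero absolutely continuous part. Such a sum exists whenever the dwell chain on $[0,\infty)$ is irreducible.*

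*Proof.* Given such a sum, the law of $S_n$ dominates $f(y)\,dy$ for some bounded $f\ge0$ of positive integral. The function $f*f$ is continuous, and positive on some open interval. Its $k$-fold convolution power is continuous, and positive on an interval $k$ times as long. For large $k$ it is therefore bounded away from zero on an interval of length $\Delta$. With $m=2nk$, the law of $(x+S_m)\bmod\Delta$ then dominates one fixed positive multiple of the uniform law, for every $x$. By (5), this is Assumption 3.

If there is no such sum, every $S_n$ has a singular law. Choose a Lebesgue-null Borel set $N=N+\Delta\mathbb Z$ that carries all of them. By (5), the chain started at $x$ stays in $x+N$. Irreducibility would force $\varphi(x+N)=1$ for all $x\ge0$, whereas Fubini's theorem gives $\int_0^1\varphi(x+N)\,dx=0$. ∎

Discrete clocks are covered as well. Suppose the IPDs, $\Delta/2$ and $\delta_0$ are multiples of a tick $h$. Then the proofs of Theorems 2 and 3 apply on $h\mathbb N_0$, with $U$ uniform on $\{0,h,\dots,\Delta-h\}$ and Assumption 3 read on that state space.

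Stability also holds in the sense of finite means.

**Proposition 5 (Tail and return time).** *Let Assumptions 1 and 2 hold with a Markov background and $\rho<1$. Then $\mathbb E e^{\theta\delta_\infty}<\infty$ for some $\theta>0$. The time $\tau=\min\{n\ge1:\delta_n<\Delta\}$ has finite mean from every state.*

*Proof.* By the $L^1$ form of (2), there is $\ell$ with $\mathbb E_jS_\ell<0$ for every initial modulation state $j$. Since $S_\ell\le\ell\Delta/2$, the function $\theta\mapsto\mathbb E_je^{\theta S_\ell}$ is finite for $\theta\ge0$ and has negative right derivative at $0$. Fix $\theta>0$ with $\kappa=\max_j\mathbb E_je^{\theta S_\ell}<1$. The Markov property gives
$$\mathbb E_je^{\theta S_n}\le e^{\theta\ell\Delta/2}\kappa^{\lfloor n/\ell\rfloor},$$
which is summable in $n$. Both claims now follow from
$$\mathbb Ee^{\theta W_0}\le\sum_{n\ge0}\mathbb Ee^{\theta S_n},\qquad \mathbb P_{x,j}(\tau>n)\le\mathbb P_j(x+S_n\ge0)\le e^{\theta x}\,\mathbb E_je^{\theta S_n}.\qquad ∎$$

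The case $\rho=1$ is left undecided in [1].

**Proposition 6 (Critical boundary).** *Under Assumptions 1 and 2, there is no steady state when $\rho=1$.*

*Proof.* In a steady state, (4) reads $\delta_i=\delta_{i-1}+X_i+\Delta K_i$ with identically distributed $K_i\in\mathbb N_0$. Summing gives
$$\frac1n\sum_{i=1}^n\mathbf 1[K_i\ge1]\le\frac{\delta_n-S_n}{n\Delta}.$$
The right side tends to $0$ in probability, by stationarity and (2). The left side lies in $[0,1]$ and has mean $\mathbb P(K_1\ge1)$, so this probability is $0$. Hence $S_n=\delta_n-\delta_0$, and the laws of the $S_n$ are tight.

Given the background, however, $S_n$ is a translate of $\Delta/2$ times a Binomial$(n,\frac12)$ variable. So for every $c>0$,
$$\mathbb P(|S_n|\le c)\le\Big(\frac{4c}\Delta+1\Big)\binom n{\lfloor n/2\rfloor}2^{-n}\to0,$$
which contradicts tightness. ∎

## V. Comparison with Published Experiments

We ran no new simulations, and no proof depends on this section. Formula (6) gives
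$$\mathbb E\delta_\infty=\Delta/2+\mathbb EW_0.$$
So the mean dwell in this steady state is at least $\Delta/2$. Equality holds when no IPD is shorter than $\Delta/2$, since then $W_0=0$.

Table II lists the trace-driven means reported in [1]. All respect the bound, and the two audio traces nearly attain it.

**Table II. Mean dwell in ms reported in [1], against the lower bound.**

| | $\Delta=8$ | $\Delta=12$ | $\Delta=16$ |
|---|---|---|---|
| Bound $\Delta/2$ | 4 | 6 | 8 |
| VPN audio | 4.00 | 6.03 | 8.05 |
| NonTor audio | 4.04 | 6.09 | 8.18 |
| Tor browsing | 4.45 | 7.31 | 11.32 |
| Tor file-transfer | 4.89 | 8.07 | 11.59 |

## VI. Conclusion

The causal QIM embedder moves an interval of width $\Delta$ exactly as an ordinary queue with service times $w_i\Delta/2$ moves its waiting time. With independent fair bits and a stationary-ergodic background of finite mean, a steady state exists if and only if $\Delta<4\mu_d$. For i.i.d. and finite-state Markov-modulated traffic, the small-set condition is needed only to forget the initial dwell modulo $\Delta$.

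The decoding floor of [1] is a separate matter and is unaffected. On the queue side, (6) gives
$$\mathbb P(W_0>B)\le\mathbb P(\delta_\infty>B)\le\mathbb P(W_0>B-\Delta).$$
Up to one quantization step, the overflow tail of the uncapped embedder is therefore that of a classical single-server queue.

## References

[1] J. Cao, G. Cheng, and G. Liu, "A queueing-stability criterion for causal IPD-QIM network flow watermarking," arXiv:2607.14954, 2026.

[2] B. Chen and G. W. Wornell, "Quantization index modulation: A class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inf. Theory*, vol. 47, pp. 1423–1443, 2001.

[3] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[4] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, pp. 277–289, 1952.

[5] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, pp. 497–520, 1962.

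[6] E. Gelenbe and R. Iasnogorodski, "A queue with server of walking type (autonomous service)," *Ann. Inst. H. Poincaré B*, vol. 16, pp. 63–73, 1980.

[7] B. T. Doshi, "A note on stochastic decomposition in a GI/G/1 queue with vacations or set-up times," *J. Appl. Probab.*, vol. 22, pp. 419–428, 1985.

[8] C. Fricker, "Note sur un modèle de file GI/G/1 à service autonome (avec vacances du serveur)," *Adv. Appl. Probab.*, vol. 19, pp. 289–291, 1987.

[9] B. T. Doshi, "Generalizations of the stochastic decomposition results for single server queues with vacations," *Stochastic Models*, vol. 6, pp. 307–333, 1990.

[10] G. Hadley and T. M. Whitin, *Analysis of Inventory Systems*. Prentice-Hall, 1963.

[11] M. Fleischmann and R. Kuik, "On optimal inventory control with independent stochastic item returns," *European J. Oper. Res.*, vol. 151, pp. 25–37, 2003.

[12] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge Univ. Press, 2019.
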